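\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\ereal}{\varepsilon_{\mathrm{real}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short convergence proof for model-free\\ entropy-regularized inverse reinforcement learning}
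\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) looks for a reward that explains the behavior of an expert. Renard, Schlaginhaufen, Ni, and Kamgarpour proposed a single-loop algorithm for entropy-regularized IRL. Their main theorem asserts a convergence rate of $\Ocal(1/\sqrt T)$ and a sample complexity of $\Ocal(1/\varepsilon^2)$. We derive both guarantees, for the same algorithm, from one inequality with a short elementary proof, and we remove the distribution mismatch assumption. The parameter choices have to be corrected, because the theorem is false as printed. The rate holds with the original learning rate once the batch size and the expert dataset grow with $T$. The sample complexity holds with a constant learning rate, and a one-state example shows that no batch size achieves it with the original one.
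\end{abstract}

\section{Introduction}
In inverse reinforcement learning (IRL), we observe an expert in a Markov decision process (MDP) and search for a reward under which its behavior is close to optimal. The search can be posed as a game, in which one player chooses a reward and the other tries to outperform the expert under it \cite{Syed}. Adding an entropy bonus makes the best response of the second player unique \cite{Ziebart}.

Single-loop algorithms for this game make only one policy update per reward update. Their analysis has to account for the fact that the policy lags behind the reward and, in the model-free case, that it is computed from noisy values. This paper treats both effects as a single evaluation error in approximate policy iteration.

\subsection{Related work}
Our starting point is Theorem~4.3 of Renard, Schlaginhaufen, Ni, and Kamgarpour \cite{Renard}. It bounds the suboptimality of the expert under the reward returned by their algorithm. Their proof derives two stochastic policy improvement lemmas from the performance difference lemma and links them by a distribution mismatch coefficient. It concludes with a regret bound and concavity in the occupancy measure. We know of no other analysis of this theorem.

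The closest earlier arguments are those of \cite{Zeng22,Zeng23}. There, a sup-norm contraction shows that soft policy iteration tracks a slowly moving reward, and \cite{Zeng23} allows a uniformly bounded evaluation error. More recently, the authors of \cite{SK} obtain fast rates in the number of demonstrations for the exact solution of the empirical problem. The authors of \cite{Zhou} obtain fast rates for a different algorithm with an additional reward penalty. Both works consider finite horizons.

Our tools are known. The policy lemma follows the classical analysis of approximate policy iteration \cite[Section~6.2]{BT}, whose regularized versions \cite{Geist,Cen} are linear in the evaluation error. That regularization makes such errors enter quadratically is the idea behind the fast rates of \cite{Tiapkin,Zhao,Zhou}. The reward lemma is the usual projection inequality from smooth stochastic optimization \cite{Lan}. Treating an approximate inner maximizer as an inexact oracle for a smooth function is an idea from \cite{DGN}, and smoothness of the entropy-regularized dual is exploited in \cite{Ying}.

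\subsection{Contributions}
We show that the algorithm of \cite{Renard}, run for $T$ iterations with batch size $B$ and any learning rate $\eta$ below an explicit constant, has optimization error
\[
\Ocal\Big(\frac{1}{\eta T}+\frac1B\Big).
\]
The proof rests on one observation. For \emph{every fixed} reward, the entire policy sequence is a run of approximate policy iteration. Its errors enter squared, so the cost of moving the reward is cancelled by the negative term of the projected gradient step. We need no performance difference lemma, occupancy measure, or mismatch coefficient.

The two conclusions of \cite[Theorem~4.3]{Renard} follow from two choices of parameters. We do not prove that theorem verbatim, since it is false. Proposition~\ref{prop:counter} shows that a growing batch, a growing expert dataset, and, for the sample complexity, a different learning rate are all necessary.

\section{Background}
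\subsection{Notation}
We write $\Hcal$ for the Shannon entropy, $\KL$ for the relative entropy, and $\Pcal_W$ for the Euclidean projection onto $W:=\{w\in\R^k:\norm{w}_1\le1\}$. For a scalar or vector valued function on a finite set, $\norm{\cdot}_\infty$ is its largest entry in absolute value. Inequalities between functions are pointwise. Constants in $\Ocal(\cdot)$ may depend on the MDP and the features.

\subsection{Markov decision processes}
The MDP has finite state and action sets $\Scal$ and $\Acal$, transition kernel $P$, initial distribution $\nu_0$, discount $\gamma\in(0,1)$, and regularization parameter $\tau>0$. Rewards have the form $r_w=\ip{w}{\phi(\cdot,\cdot)}$, with $w\in W$ and a fixed nonzero feature map $\phi:\Scal\times\Acal\to\R^k$. For a stationary policy $\pi$, let
\[
V^\pi_w(s):=\E_\pi\Big[\sum_{h\ge0}\gamma^h\big(r_w(s_h,a_h)+\tau\Hcal(\pi(\cdot|s_h))\big)\,\Big|\,s_0=s\Big],
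\qquad Q^\pi_w:=r_w+\gamma PV^\pi_w,
\]
where $(PV)(s,a):=\sum_{s'}P(s'|s,a)V(s')$. Let $J^\pi_w:=\ip{\nu_0}{V^\pi_w}$, and let $J^*_w:=\max_\pi J^\pi_w$ be attained at the optimal policy $\pi^*_w$. We use the two constants
\[
M:=\frac{\norm{\phi}_\infty+\tau\log|\Acal|}{1-\gamma},\qquad
\kappa:=\frac{\sqrt k\,\norm{\phi}_\infty}{1-\gamma}.
\]
Bounding the series term by term gives, for $w,w'\in W$,
\begin{equation}\label{eq:basic}
\norm{V^\pi_w}_\infty\le M,\qquad \norm{Q^\pi_w-Q^\pi_{w'}}_\infty\le\kappa\norm{w-w'}_2 .
\end{equation}

\subsection{Problem statement}
We are given $N$ independent trajectories of length $H$ from an expert policy $\pi^E$, and we want to make $J^*_w-J^{\pi^E}_w$ small. With $s_0\sim\nu_0$, define
\[
\sigma^\pi:=\E_\pi\Big[\sum_{h\ge0}\gamma^h\phi(s_h,a_h)\Big],\qquad
\hat\sigma^E:=\frac1N\sum_{i=1}^N\sum_{h=0}^{H-1}\gamma^h\phi(s^i_h,a^i_h).
\]
The estimate $\hat\sigma^E$ averages $N$ independent vectors of Euclidean norm at most $\kappa$, and its bias has norm at most $\kappa\gamma^H$. Hence
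\begin{equation}\label{eq:expert}
\varepsilon_E:=\E\norm{\hat\sigma^E-\sigma^{\pi^E}}_\infty\le\kappa\big(\gamma^H+1/\sqrt N\big).
\end{equation}
We also allow exact expert features, $\hat\sigma^E=\sigma^{\pi^E}$, for which $\varepsilon_E=0$. The payoff of the empirical game and the objective of the reward player are
\[
L(\pi,w):=J^\pi_w-J^{\pi^E}_w+\ip{w}{\sigma^{\pi^E}-\hat\sigma^E},\qquad F(w):=\max_\pi L(\pi,w).
\]
The function $L(\pi,\cdot)$ is affine with gradient $\sigma^\pi-\hat\sigma^E$, so $F$ is convex. By H\"older's inequality,
\begin{equation}\label{eq:transfer}
\big|F(w)-(J^*_w-J^{\pi^E}_w)\big|\le\norm{\hat\sigma^E-\sigma^{\pi^E}}_\infty\qquad\text{for all }w\in W.
\end{equation}

\section{The algorithm}
We recall Algorithm~1 of \cite{Renard}, which accesses the MDP through a generative model.

\subsection{Sampling scheme}
Let $(\pi^t,w^t)$ be the current iterate. We draw $B$ rollouts of $\pi^t$ from each pair $(s_0,a_0)=(s,a)$, and $B$ more from $s_0\sim\nu_0$. All rollouts are independent, and each has its own independent horizon $H_i$ with $\Pr(H_i\ge h)=\gamma^h$. From the respective rollouts we compute\footnote{In \cite{Renard}, the inner sum for $\hat Q^t$ is printed as starting at $h=0$. We index it so that the estimator is unbiased, as is stated and used there.}
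\[
\hat Q^t(s,a):=r_{w^t}(s,a)+\frac1B\sum_{i=1}^B\sum_{h=1}^{H_i}\big(r_{w^t}(s^i_h,a^i_h)+\tau\Hcal(\pi^t(\cdot|s^i_h))\big),
\qquad
\hat\sigma^t:=\frac1B\sum_{i=1}^B\sum_{h=0}^{H_i}\phi(s^i_h,a^i_h).
\]
Let $\Fcal_t$ be generated by the expert data and the samples drawn before iteration $t$. Denote the errors by $z_t:=\norm{\hat Q^t-Q^{\pi^t}_{w^t}}_\infty$ and $\xi^t:=\hat\sigma^t-\sigma^{\pi^t}$. Term $h$ of a rollout is present with probability $\gamma^h$, so both estimators are unbiased given $\Fcal_t$. Since $\E(H_i+1)^2\le2/(1-\gamma)^2$, the two inner sums have second moments at most $2M^2$ and $2\kappa^2$. Bounding the maximum in $z_t^2$ by a sum, we get
\begin{equation}\label{eq:noise}
\E z_t^2\le\frac{2|\Scal||\Acal|M^2}{B},\qquad \E[\xi^t|\Fcal_t]=0,\qquad \E\norm{\xi^t}_2^2\le\frac{2\kappa^2}{B}.
\end{equation}

\subsection{Algorithm summary}
Start from any policy $\pi^0$ and from $w^0=0$. For $t=0,\dots,T-1$, set $\hat g^t:=\hat\sigma^t-\hat\sigma^E$ and
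\begin{equation}\label{eq:alg}
\pi^{t+1}(\cdot|s)\propto\exp\big(\hat Q^t(s,\cdot)/\tau\big),\qquad w^{t+1}=\Pcal_W(w^t-\eta\hat g^t).
\end{equation}
The output is the reward $r_{\bar w}$, where $\bar w:=\frac1T\sum_{t=0}^{T-1}w^t$. In expectation, a run uses at most $(|\Scal||\Acal|+1)BT/(1-\gamma)$ samples of the MDP.

\section{Convergence analysis}
Section~\ref{sec:reward} proves the guarantee for the reward, and Section~\ref{sec:policy} transfers it to the policy. Section~\ref{sec:counter} explains why the parameters differ from those of \cite{Renard}.

\subsection{Reward convergence}\label{sec:reward}
Of the two assumptions in \cite[Theorem~4.3]{Renard}, we keep only approximate realizability.\footnote{The corresponding assumption in \cite{Renard} also identifies this population minimum with $\min_W F$. The two agree for exact expert features but not in general, and we do not assume that they do.}

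\begin{assumption}\label{asm:real}
There is $w^*\in W$ with $J^*_{w^*}-J^{\pi^E}_{w^*}\le\ereal$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:real} hold, and set
\[
\eta_0:=\frac{\tau(1-\gamma)^4}{16\kappa^2},\qquad C:=\frac{2|\Scal||\Acal|M^2}{\tau(1-\gamma)^2}.
\]
For all $T,B\ge1$ and $0<\eta\le\eta_0$, the output of \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
\E\big[J^*_{\bar w}-J^{\pi^E}_{\bar w}\big]\le\ereal+2\varepsilon_E+\frac1{2\eta T}+\frac{4M}{(1-\gamma)T}+\frac{C+\tau/8}{B}.
\end{equation}
This has the following consequences.
\begin{enumerate}
\item[1)] With the learning rate $\eta=\frac{1-\gamma}{\sqrt{kT}\norm{\phi}_\infty}=\frac1{\kappa\sqrt T}$ of \cite{Renard}, and with $B\ge\sqrt T$ and $N\ge T$,
\[
\E\big[J^*_{\bar w}-J^{\pi^E}_{\bar w}\big]\le\ereal+\Ocal(\gamma^H)+\Ocal(1/\sqrt T).
\]
\item[2)] With $\eta=\eta_0$ and suitable $T=B=\Ocal(1/\varepsilon)$, $H=\Ocal(\log\varepsilon^{-1})$, and $N=\Ocal(1/\varepsilon^2)$, we have $\E[J^*_{\bar w}-J^{\pi^E}_{\bar w}]\le\ereal+\varepsilon$. The expected number of samples of the MDP is $\Ocal(1/\varepsilon^2)$.
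\end{enumerate}
\end{theorem}

The proof uses one lemma for each update in \eqref{eq:alg}. The first holds on every sample path and for all rewards at once. We may therefore apply it to a reward that is only computed later in the run.

\begin{lemma}[Policy update]\label{lem:policy}
For every $w\in W$ and $0\le t\le T$,
\[
F(w)-L(\pi^t,w)\le2M\gamma^t+\frac1{\tau(1-\gamma)}\sum_{j=0}^{t-1}\gamma^{t-1-j}\big(z_j^2+\kappa^2\norm{w-w^j}_2^2\big).
\]
\end{lemma}

The second lemma evaluates each payoff at the \emph{next} reward iterate. This produces a negative term proportional to
\[
D:=\sum_{t=0}^{T-1}\norm{w^{t+1}-w^t}_2^2 .
\]

\begin{lemma}[Reward update]\label{lem:reward}
For every $\eta>0$,
\[
\E\sum_{t=0}^{T-1}\big(L(\pi^t,w^{t+1})-L(\pi^t,w^*)\big)\le\frac1{2\eta}+\frac{2\eta\kappa^2T}{B}-\frac{\E D}{4\eta}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. The theorem follows by adding them.

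\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Cauchy--Schwarz, $\norm{w^{j+m}-w^j}_2^2\le m\sum_{t=j}^{j+m-1}\norm{w^{t+1}-w^t}_2^2$. Summing over $0\le j\le T-m$ gives $\sum_j\norm{w^{j+m}-w^j}_2^2\le m^2D$. Now apply Lemma~\ref{lem:policy} with $w=w^{t+1}$, sum over $t$, and group the terms by $i=t-1-j$, so that $m=i+2$. With \eqref{eq:noise}, we obtain
\begin{align*}
\E\sum_{t=0}^{T-1}\big(F(w^{t+1})-L(\pi^t,w^{t+1})\big)
&\le\frac{2M}{1-\gamma}+\frac{CT}{B}+\frac{\kappa^2\,\E D}{\tau(1-\gamma)}\sum_{i\ge0}(i+2)^2\gamma^i\\
&\le\frac{2M}{1-\gamma}+\frac{CT}{B}+\frac{\E D}{4\eta_0},
\end{align*}
where we used $\sum_i(i+2)^2\gamma^i\le2\sum_i(i+1)(i+2)\gamma^i=4/(1-\gamma)^3$.

Add Lemma~\ref{lem:reward} and use $L(\pi^t,w^*)\le F(w^*)$. Since $\eta\le\eta_0$, the terms in $D$ have a nonpositive sum, and $2\eta\kappa^2\le\tau/8$. Hence
\[
\E\sum_{t=1}^{T}\big(F(w^t)-F(w^*)\big)\le\frac1{2\eta}+\frac{2M}{1-\gamma}+\frac{(C+\tau/8)T}{B}.
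\]
Shifting the range to $t=0,\dots,T-1$ adds $F(w^0)-F(w^T)\le\max_\pi\norm{\sigma^\pi-\hat\sigma^E}_\infty\le2M$. Dividing by $T$ and using the convexity of $F$ bounds $\E[F(\bar w)-F(w^*)]$ by the last three terms of \eqref{eq:main}. Applying \eqref{eq:transfer} at $\bar w$ and at $w^*$ proves \eqref{eq:main}.

For 1), insert the parameters into \eqref{eq:main} and \eqref{eq:expert} when $T\ge(\kappa\eta_0)^{-2}$. For smaller $T$, the suboptimality is at most $2M\le2M/(\kappa\eta_0\sqrt T)$. For 2), the right-hand side of \eqref{eq:main} is $\ereal+\Ocal(\gamma^H+1/\sqrt N+1/T)$, and the expected number of samples is $\Ocal(BT)=\Ocal(T^2)$.
\end{proof}

\subsection{Policy convergence}\label{sec:policy}
The guarantee in total variation follows by the argument of \cite[Corollary~4.7]{Renard}, which we include for completeness. Let $\nu^E(s):=(1-\gamma)\sum_h\gamma^h\Pr_{\pi^E}(s_h=s)$.

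\begin{corollary}
Let Assumption~\ref{asm:real} hold, and suppose that $\vartheta^E:=\min_s\nu^E(s)>0$. Choose the parameters of Theorem~\ref{thm:main}, part 2), for accuracy $\varepsilon^2$. Then the algorithm uses $\Ocal(1/\varepsilon^4)$ samples in expectation, and
\[
\E\max_s\norm{\pi^E(\cdot|s)-\pi^*_{\bar w}(\cdot|s)}_{\mathrm{TV}}\le\sqrt{\frac{1-\gamma}{2\tau\vartheta^E}}\,\big(\varepsilon+\sqrt{\ereal}\big).
\]
\end{corollary}
\begin{proof}
By \cite[Lemma~26]{Mei}, we have $J^*_w-J^{\pi^E}_w=\frac\tau{1-\gamma}\sum_s\nu^E(s)\KL(\pi^E(\cdot|s)\,\|\,\pi^*_w(\cdot|s))$. By Pinsker's inequality, this is at least $\frac{2\tau\vartheta^E}{1-\gamma}\max_s\norm{\pi^E(\cdot|s)-\pi^*_w(\cdot|s)}_{\mathrm{TV}}^2$. Take $w=\bar w$, and apply Theorem~\ref{thm:main} and Jensen's inequality.
\end{proof}

\subsection{Necessity of the corrections}\label{sec:counter}
In \cite[Theorem~4.3]{Renard}, both conclusions are stated for $\eta=1/(\kappa\sqrt T)$, with no condition on $B$ or $N$. Two steps of that proof treat dependent quantities as independent. First, the proof of \cite[Lemma~B.3]{Renard} discards the mean of $\hat Q^t-Q^{\pi^t}_{w^t}$ under $\pi^{t+1}$, although $\pi^{t+1}$ is computed from $\hat Q^t$. Second, the proof of the theorem bounds the mean of $\ip{\bar w}{\hat\sigma^E-\sigma^{\pi^E}}$ by the truncation bias alone, although $\bar w$ depends on $\hat\sigma^E$.

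The next result shows that the statement itself has to change. In both examples the state sequence does not depend on the policy, so the mismatch coefficient of \cite{Renard} equals one. Write $\Ecal:=\E[J^*_{\bar w}-J^{\pi^E}_{\bar w}]-\ereal$.

\begin{proposition}\label{prop:counter}
1) There is a one-state instance satisfying Assumption~\ref{asm:real} on which the algorithm with $\eta=1/(\kappa\sqrt T)$ has the following properties.
\begin{enumerate}
\item[(a)] $\Ecal\ge1/(24\sqrt T)$ for all $T$, $B$, $N$, and $H$.
\item[(b)] For each fixed $B$, we have $\liminf\Ecal>0$ as $T\to\infty$ and $\varepsilon_E\to0$.
\end{enumerate}
2) There is a two-state MDP with two experts, both with $\ereal=0$, such that the larger of their two values of $\Ecal$ is at least a positive number depending only on $N$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Part 2) shows that $N$ must grow, and (b) shows that $B$ must grow. Moreover, by (a), reaching $\Ecal\le\varepsilon$ requires $T\ge(24\varepsilon)^{-2}$. A budget of $\Ocal(1/\varepsilon^2)$ samples then forces $B$ to stay bounded as $\varepsilon\to0$, which (b) rules out. Thus the original learning rate cannot give this sample complexity with any batch size, even for exact expert features.

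\section{Discussion and conclusion}
We obtained the convergence rate and the sample complexity announced in \cite{Renard} by adding an approximate policy iteration bound to a projection inequality. The updates are unchanged, and no exploration assumption is needed. The argument also shows that the reward does not have to move on a slower time scale than the policy, so $\Ocal(1/\varepsilon)$ iterations suffice.

We have not optimized the dependence on $|\Scal||\Acal|$ or on $1-\gamma$. Proposition~\ref{prop:counter} shows that $B$ and $N$ must tend to infinity, but it does not show that the growth rates in Theorem~\ref{thm:main} are the smallest possible.

\begin{thebibliography}{99}\small
\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{Cen} S.~Cen, C.~Cheng, Y.~Chen, Y.~Wei, and Y.~Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70(4), 2022.
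\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.
\bibitem{Geist} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. In \emph{ICML}, 2019.
\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.
\bibitem{Mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. In \emph{ICML}, 2020.
\bibitem{Renard} T.~Renard, A.~Schlaginhaufen, T.~Ni, and M.~Kamgarpour. Convergence of a model-free entropy-regularized inverse reinforcement learning algorithm. arXiv:2403.16829, 2024.
\bibitem{SK} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem{Syed} U.~Syed and R.~E. Schapire. A game-theoretic approach to apprenticeship learning. In \emph{NeurIPS}, 2007.
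\bibitem{Tiapkin} D.~Tiapkin et al. Fast rates for maximum entropy exploration. In \emph{ICML}, 2023.
\bibitem{Ying} D.~Ying, Y.~Ding, and J.~Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. In \emph{AISTATS}, 2022.
\bibitem{Zeng22} S.~Zeng, C.~Li, A.~Garcia, and M.~Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. arXiv:2210.01808, 2022.
\bibitem{Zeng23} S.~Zeng, C.~Li, A.~Garcia, and M.~Hong. When demonstrations meet generative world models: A maximum likelihood framework for offline inverse reinforcement learning. arXiv:2302.07457, 2023.
\bibitem{Zhao} H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu, and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. In \emph{ICML}, 2025.
\bibitem{Zhou} H.~Zhou, S.~Li, A.~Braverman, and W.~Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
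\bibitem{Ziebart} B.~D. Ziebart. \emph{Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy}. PhD thesis, Carnegie Mellon University, 2010.
\end{thebibliography}

\appendix
\section{Proof of main lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
Let $q,\hat q\in\R^{\Acal}$ and $\hat p\propto\exp(\hat q/\tau)$. For every distribution $p$ on $\Acal$,
\begin{equation}\label{eq:softmax}
\ip{p-\hat p}{q}+\tau\Hcal(p)-\tau\Hcal(\hat p)
=\ip{p-\hat p}{q-\hat q}-\tau\KL(p\,\|\,\hat p)
\le\frac{\norm{q-\hat q}_\infty^2}{2\tau}.
\end{equation}
The equality holds because $\hat q-\tau\log\hat p$ is constant. The inequality follows from Pinsker's inequality $\KL(p\,\|\,\hat p)\ge\frac12\norm{p-\hat p}_1^2$ and from $xy-\tau x^2/2\le y^2/(2\tau)$.

Fix $w$, write $V^j:=V^{\pi^j}_w$ and $V^*:=V^{\pi^*_w}_w$, and consider the Bellman operators
\[
(\Tcal^\pi V)(s):=\ip{\pi(\cdot|s)}{(r_w+\gamma PV)(s,\cdot)}+\tau\Hcal(\pi(\cdot|s)).
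\]
Each $\Tcal^\pi$ is monotone, satisfies $\Tcal^\pi(V+c)=\Tcal^\pi V+\gamma c$ for constants $c$, and is a contraction with fixed point $V^\pi_w$. By \eqref{eq:basic}, we have $\norm{\hat Q^j-Q^{\pi^j}_w}_\infty\le z_j+\kappa\norm{w-w^j}_2$. So \eqref{eq:softmax}, with $q=Q^{\pi^j}_w(s,\cdot)$ and $\hat q=\hat Q^j(s,\cdot)$, gives for every policy $\pi$
\[
\Tcal^\pi V^j\le\Tcal^{\pi^{j+1}}V^j+e_j,\qquad e_j:=\big(z_j^2+\kappa^2\norm{w-w^j}_2^2\big)/\tau .
\]
For $\pi=\pi^j$, this reads $V^j\le\Tcal^{\pi^{j+1}}V^j+e_j$, and iterating it yields $V^j\le V^{j+1}+e_j/(1-\gamma)$. For $\pi=\pi^*_w$, with $\delta_j:=\max_s(V^*-V^j)(s)$, we then get
\[
V^*\le\Tcal^{\pi^*_w}V^j+\gamma\delta_j
\le\Tcal^{\pi^{j+1}}V^j+e_j+\gamma\delta_j
\le V^{j+1}+\frac{\gamma e_j}{1-\gamma}+e_j+\gamma\delta_j .
\]
Hence $\delta_{j+1}\le\gamma\delta_j+e_j/(1-\gamma)$. Unrolling this from $\delta_0\le2M$ proves the lemma, since $F(w)-L(\pi^t,w)=J^*_w-J^{\pi^t}_w\le\delta_t$.
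\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
The optimality condition of the projection is $\ip{w^t-\eta\hat g^t-w^{t+1}}{w^*-w^{t+1}}\le0$. It rearranges to
\[
\ip{\hat g^t}{w^{t+1}-w^*}\le\frac{\norm{w^t-w^*}_2^2-\norm{w^{t+1}-w^*}_2^2-\norm{w^{t+1}-w^t}_2^2}{2\eta}.
\]
By Young's inequality,
\[
-\ip{\xi^t}{w^{t+1}-w^*}\le-\ip{\xi^t}{w^t-w^*}+\eta\norm{\xi^t}_2^2+\frac{\norm{w^{t+1}-w^t}_2^2}{4\eta}.
\]
Since $L(\pi^t,\cdot)$ has gradient $\hat g^t-\xi^t$, the two left-hand sides add up to $L(\pi^t,w^{t+1})-L(\pi^t,w^*)$. Sum over $t$ and take expectations. The distances to $w^*$ telescope, with $\norm{w^0-w^*}_2\le1$. By \eqref{eq:noise}, we have $\E\ip{\xi^t}{w^t-w^*}=0$ and $\E\norm{\xi^t}_2^2\le2\kappa^2/B$, which gives the claim.
\end{proof}

\section{Counterexamples}\label{app:counter}
This appendix proves Proposition~\ref{prop:counter} and is not used for Theorem~\ref{thm:main}. Let $\ell(x):=1/(1+e^{-x})$, and let $d(x',x)$ be the relative entropy of $\mathrm{Bernoulli}(\ell(x'))$ with respect to $\mathrm{Bernoulli}(\ell(x))$. The function $d(x',\cdot)$ is convex and nonnegative, and it vanishes only at $x'$.

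\begin{proof}[Proof of part 1)]
Take one state, four actions $(a,b)\in\{0,1\}^2$, $\gamma=1/2$, $\tau=1$, and $\phi(a,b)=(5+a+b,\,5+a-b)$. In the coordinates $x=w_1+w_2$ and $y=w_1-w_2$, the set $W$ is the square $[-1,1]^2$, the projection clips each coordinate, and
\[
r_w(a,b)=x(5+a)+yb .
\]
The expert always plays $b=1$, and plays $a=1$ with probability $\ell(1/2)$. With a single state, $J^\pi_w=2(\ip{\pi}{r_w}+\Hcal(\pi))$, and therefore
\[
J^*_w-J^{\pi^E}_w=2d(1/2,x)+2\log(1+e^{-y}).
\]
The minimum over $W$ is $\ereal:=2\log(1+e^{-1})$. The slope in $y$ is at most $-2/(1+e)<-1/2$ on $[-1,1]$. Writing $(\bar x,\bar y)$ for the coordinates of $\bar w$, Jensen's inequality gives
\begin{equation}\label{eq:excess}
\Ecal\ge2d(1/2,\E\bar x)+\tfrac12(1-\E\bar y).
\end{equation}

\emph{(a)} Since $\E\norm{\hat g^t}_2\le2\kappa$, we have $\E|y^{t+1}-y^t|\le2\sqrt2\,\eta\kappa\le3/\sqrt T$. Thus $\E y^t\le1/2$ for $0\le t\le\sqrt T/6$. There are at least $\sqrt T/6$ such indices, so $1-\E\bar y\ge1/(12\sqrt T)$. The claim follows from \eqref{eq:excess}.

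\emph{(b)} Let $p_t$ be the probability of $a=1$ under $\pi^t$. We first show that there are $c\in(1/2,1)$ and $\beta>0$, depending only on $B$, such that
\begin{equation}\label{eq:bias}
x^t\le c\quad\Longrightarrow\quad\E[p_{t+1}|\Fcal_t]\le\ell(1/2)-\beta .
\end{equation}
Given $\Fcal_t$, the four variables $Y_{ab}:=\hat Q^t(a,b)-r_{w^t}(a,b)$ are independent and identically distributed. Hence $p_{t+1}=\ell(x^t+Z)$, where
\[
Z:=\log\big(e^{Y_{10}}+e^{y^t+Y_{11}}\big)-\log\big(e^{Y_{00}}+e^{y^t+Y_{01}}\big)
\]
is conditionally symmetric. It follows that $\E[p_{t+1}|\Fcal_t]=\E[m(x^t,Z)|\Fcal_t]$, with
\[
m(x,z):=\frac{\ell(x+z)+\ell(x-z)}2=\frac12+\frac{\sinh x}{2(\cosh x+\cosh z)}.
\]
This function increases in $x$, and for $x>0$ it strictly decreases in $|z|$. If $x^t<1/4$, then $\E[p_{t+1}|\Fcal_t]\le m(1/4,0)=\ell(1/4)$.

If $1/4\le x^t\le c$, every reward is at least $1/4$. With probability $\rho:=2^{-4B}$, all rollouts started with $a=0$ have horizon zero and all those started with $a=1$ have positive horizon. On this event $Y_{0b}=0$ and $Y_{1b}\ge1/4$, so $Z\ge1/4$. Therefore
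\[
\E[p_{t+1}|\Fcal_t]\le(1-\rho)\ell(c)+\rho\,m(c,1/4).
\]
The right-hand side is less than $\ell(1/2)$ at $c=1/2$, and by continuity also at some $c\in(1/2,1)$. This proves \eqref{eq:bias}.

Next, we show that this bias pushes $x^t$ up to $c$. The iterate $x^{t+1}$ is the clipped value of $x^t-\eta G_t$, where $G_t:=\hat g^t_1+\hat g^t_2$ satisfies $\E G_t^2=\Ocal(1)$ and
\[
\E[G_t|\Fcal_t]\le4\big(p_t-\ell(1/2)\big)+2\norm{\hat\sigma^E-\sigma^{\pi^E}}_\infty .
\]
Let $u_t:=\max\{c-x^t,0\}\in[0,2]$. Then $u_{t+1}^2\le(u_t+\eta G_t)^2$ and $|u_t-u_{t-1}|\le\eta|G_{t-1}|$. For $t\ge1$, conditioning on $\Fcal_{t-1}$ and using \eqref{eq:bias} gives
\[
\E u_{t+1}^2-\E u_t^2\le2\eta\,\E[u_{t-1}G_t]+\Ocal(\eta^2)\le-8\eta\beta\,\E u_{t-1}+8\eta\varepsilon_E+\Ocal(\eta^2).
\]
Summing over $t$, we obtain, with constants depending on $B$,
\[
c-\E\bar x\le\frac1T\sum_{t=0}^{T-1}\E u_t=\Ocal\big(1/\sqrt T+\varepsilon_E\big).
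\]
By \eqref{eq:excess}, we conclude that $\liminf\Ecal\ge2d(1/2,c)>0$.
\end{proof}

\begin{proof}[Proof of part 2)]
Take $\Acal=\{0,1\}$ and $k=\tau=1$. In the initial state, action $a$ has feature $a$ and leads to an absorbing state with zero features. The two experts are $\pi^*_{1}$ and $\pi^*_{-1}$. Their suboptimalities under $r_w$ are $d(1,w)$ and $d(-1,w)$, and the sum of these is at least some $c_0>0$ on $W$. Under either expert, all $N$ demonstrations start with $a=0$ with probability at least $(1+e)^{-N}$. On this event $\hat\sigma^E=0$, so $\bar w$ has the same conditional law for both experts. The two values of $\Ecal$ therefore add up to at least $c_0(1+e)^{-N}$, for all $\eta$, $T$, $B$, and $H$.
\end{proof}

\end{document}
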